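\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\myparagraph}[1]{\medskip{\noindent\bf #1~~}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LLL}{\mathfrak L}
\newcommand{\TTT}{\mathfrak T}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bx}{\overline{(x,L)}}

\begin{document}
\title{A Short Proof of the Min-Max-Theorem\\ for $k$-Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber and Kolmogorov proved a Min-Max-Theorem for $k$-submodular functions,
which contains the classical theorems for submodular and bisubmodular functions.

We give a short, self-contained proof of this theorem and of its integer
version. We fix a minimizer and raise the dual variables for as long as it
remains a minimizer of the perturbed function. When no variable can be raised,
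the origin has become a minimizer too, and this is the assertion of the theorem.
\end{abstract}

\section{Introduction}

Much of the theory of submodular function minimization rests on the
Min-Max-Theorem of Edmonds~\cite{Edmonds}, which expresses the minimum of a
submodular function through its linear lower bounds. A corresponding formula for
bisubmodular functions is due to Cunningham and Green-Kr\'otki~\cite{CunGreen},
see also Fujishige~\cite{FujiMinMax}.

\myparagraph{$k$-submodular functions}allow each variable to be either unused or
given one of $k$ labels. One label gives submodular functions, and two labels
give bisubmodular functions. Huber and Kolmogorov~\cite{HK} extended the
Min-Max-Theorem to all $k$. A solution of their dual problem consists of a
non-negative vector $x$ and a vector $L$ of labels, and for $k\ge3$ the feasible
region need not be convex.

\myparagraph{This work: a proof that starts from a minimizer.}%
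The proof in~\cite{HK} takes a feasible dual solution of \emph{smallest} norm and
builds a minimizer from it. We go in the opposite direction. We fix a minimizer
$M$ and choose $L$ from $M$ once and for all. Among the vectors $x$ that leave
$M$ a minimizer of the perturbed function, we take one of \emph{largest} norm.
Dual feasibility is not imposed. It comes out at the end, together with
optimality, from the fact that minimizers are closed under intersection.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} contains the
proof, for all $k\ge1$ and including integrality; it relies on no cited result.
In Section~\ref{sec:disc} we note what else the argument shows.

\myparagraph{Related work: earlier proofs.}%
The original proof~\cite[Section~3]{HK} goes through six lemmas. It obtains a
feasible dual solution from the non-emptiness of submodular base polyhedra, shows
that tight elements use at most one ``negative'' label in each coordinate of the
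support of $x$, and introduces a minimal tight element for each such coordinate.
An exchange on two coordinates is then needed to show that the union operation,
which is not associative in general, is associative on these elements. The
integer version requires a further analysis of half-integral exchanges.

Fujishige and Tanigawa~\cite{FT} gave a second proof, within their more general
theory of transversal submodular functions. They pass to an auxiliary submodular
set function, the minimum of $f$ over all labelings supported in a given set, and
apply the theorem of Edmonds to it. This gives a min-max formula with a larger
dual feasible region, from which the theorem of~\cite{HK} is derived in a further
step.\footnote{This outline of the proof in~\cite{FT} is given from memory.
Nothing below depends on it.}

Our proof needs no base polyhedra, exchanges or iterated unions. It also needs no
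auxiliary set function and no conversion between two kinds of dual solutions, and
it proves the theorem of Edmonds instead of using it.

\myparagraph{Related work: sources of the ingredients.}%
Taking a maximal vector and uncrossing the constraints that block it is the
classical argument for polymatroids, see~\cite{Edmonds}
and~\cite[Chapter~44]{Schrijver}. Our Lemma~\ref{lem:closed} is essentially
Propositions~1 and~2 of~\cite{HK}, and an uncrossing with total slack one, as in
Section~\ref{sec:int}, also occurs in their Lemma~7. In recent work on modular
lattices, Mizutani~\cite[proof of Lemma~3.3]{Mizutani} subtracts from a
submodular function the largest multiple of the rank function that preserves a
given minimizer. This is a one-parameter step of the kind we use. Our
contribution is the choice of the extremal problem, \eqref{eq:adm} below, for
which these standard steps alone give the theorem.

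\section{Definitions and Notations}\label{sec:not}

Our notation follows~\cite{HK}. Let $k,n\ge1$ be integers and
$[n]:=\{1,\dots,n\}$. Let $\LLL$ be a set of $k$ \emph{leaves}, and let
$\TTT:=\LLL\cup\{\oo\}$, where the \emph{root} $\oo$ is not a leaf. Two
commutative operations on $\TTT$, the \emph{intersection} $\sqcap$ and the
\emph{union} $\sqcup$, are given by
$$t\sqcap t=t\sqcup t=t,\qquad t\sqcap\oo=\oo,\qquad t\sqcup\oo=t,\qquad
a\sqcap b=a\sqcup b=\oo$$
for all $t\in\TTT$ and all distinct leaves $a,b$. They act on $\TTT^n$ coordinate
by coordinate. The intersection is associative: an intersection of several
elements has a leaf in coordinate $i$ exactly if all of them have that same leaf
there. Put $\0:=(\oo,\dots,\oo)$.

We call $f:\TTT^n\to\RR$ \emph{$k$-submodular} if
$$f(T\sqcap U)+f(T\sqcup U)\le f(T)+f(U)\qquad\mbox{for all }T,U\in\TTT^n.$$
For $x\in\RR^n_{\ge0}$ we write $\|x\|:=x_1+\dots+x_n$.

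\section{Min-Max-Theorem for $k$-Submodular Functions}\label{sec:main}

\subsection{The Min-Max-Theorem}

For $k\ge2$ and a leaf $\ell$, define $\sigma_\ell:\TTT\to\{-1,0,1\}$ by
$$\sigma_\ell(\oo):=0,\qquad\sigma_\ell(\ell):=1,\qquad
\sigma_\ell(a):=-1\ \mbox{ for every leaf }a\ne\ell.$$
For $k=1$ we use the convention of~\cite{HK}, namely $\sigma_\ell(\oo):=0$ and
$\sigma_\ell(\ell):=-1$. A pair $(x,L)\in\RR^n_{\ge0}\times\LLL^n$ determines the
function
$$\bx(T):=\sum_{i=1}^n\sigma_{L_i}(T_i)\,x_i\qquad(T\in\TTT^n).$$
The dual feasible region $U(f)$ consists of the pairs $(x,L)$ with
$\bx(T)\le f(T)$ for all $T\in\TTT^n$.

\begin{theorem}[{\cite[Theorem~1]{HK}}]\label{thm:main}
Every $k$-submodular function $f:\TTT^n\to\RR$ with $f(\0)=0$ satisfies
\begin{equation}\label{eq:main}
\min_{T\in\TTT^n}f(T)=\max_{(x,L)\in U(f)}-\|x\|.
\end{equation}
\end{theorem}

\subsection{Properties of $f-\bx$}

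\begin{lem}\label{lem:closed}
Let $f$ be $k$-submodular and $(x,L)\in\RR^n_{\ge0}\times\LLL^n$. Then
$g:=f-\bx$ is $k$-submodular, and its set of minimizers is closed under $\sqcap$.
\end{lem}

\begin{proof}
As $x\ge0$, the first claim follows from
$$\sigma_\ell(a\sqcap b)+\sigma_\ell(a\sqcup b)\ge\sigma_\ell(a)+\sigma_\ell(b)
\qquad(\ell\in\LLL,\ a,b\in\TTT).$$
If $a$ and $b$ are distinct leaves, the left side is $0$, and the right side is
at most $0$ because one of them differs from $\ell$. Otherwise the two sides have
the same summands.

If $T$ and $U$ minimize $g$, then $g(T\sqcap U)+g(T\sqcup U)\le2\min g$, so both
summands equal $\min g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a minimizer $M$ of $f$. Every $(x,L)\in U(f)$ satisfies
$f(M)\ge\bx(M)\ge-\|x\|$, so it remains to find one with $f(M)=-\|x\|$.

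Let $I:=\{i\in[n]\mid M_i\ne\oo\}$, and fix $L\in\LLL^n$ with
$\sigma_{L_i}(M_i)=-1$ for all $i\in I$. (For $k\ge2$ this means $L_i\ne M_i$,
and for $k=1$ it is automatic.) For a vector $x\in\RR^n_{\ge0}$ that vanishes
outside $I$, put $g_x:=f-\bx$. Then
\begin{equation}\label{eq:values}
g_x(\0)=0\qquad\mbox{and}\qquad g_x(M)=f(M)+\|x\|.
\end{equation}
Call such a vector \emph{admissible} if $M$ minimizes $g_x$, that is, if
\begin{equation}\label{eq:adm}
\sum_{i\in I}\big(1+\sigma_{L_i}(T_i)\big)\,x_i\ \le\ f(T)-f(M)
\qquad\mbox{for all }T\in\TTT^n.
\end{equation}
The slack of the inequality for $T$ is $g_x(T)-g_x(M)$. The zero vector is
admissible, and the inequality for $T=\0$ bounds $\|x\|$. So the admissible
vectors form a non-empty compact set. Let $x$ be one of largest norm. We claim:
\begin{equation}\label{eq:block}
\mbox{for each $i\in I$, some minimizer $T^{(i)}$ of $g_x$ has
$T^{(i)}_i\ne M_i$.}
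\end{equation}
Indeed, $x_i$ cannot be increased, so one of the finitely many
inequalities~\eqref{eq:adm} has slack zero and a positive coefficient of $x_i$.
The corresponding $T$ minimizes $g_x$, and $T_i\ne M_i$ because
$1+\sigma_{L_i}(M_i)=0$.

The intersection of $M$ and all the $T^{(i)}$ is $\0$: in a coordinate $i\in I$
the elements $M$ and $T^{(i)}$ differ, and in every other coordinate $M$ has the
root. By Lemma~\ref{lem:closed}, $\0$ minimizes $g_x$. Now~\eqref{eq:values}
gives $g_x\ge0$, which says that $(x,L)\in U(f)$. Since $M$ minimizes $g_x$ as
well, it also gives $f(M)+\|x\|=0$.
\end{proof}

\subsection{An Integer Dual Solution}\label{sec:int}

\begin{theorem}[{\cite[Lemma~7]{HK}}]\label{thm:int}
If $f$ in Theorem~\ref{thm:main} takes integer values, then the maximum
in~\eqref{eq:main} is attained with $x\in\ZZ^n_{\ge0}$.
\end{theorem}

\begin{proof}
Take $M$, $I$ and $L$ as above, and let $x$ have largest norm among the
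\emph{integer} admissible vectors. The last paragraph of the previous proof uses
only admissibility and~\eqref{eq:block}, so it suffices to
verify~\eqref{eq:block}.

The slack $\delta(T):=g_x(T)-g_x(M)$ is a non-negative integer for every $T$. Let
$i\in I$. Increasing $x_i$ by one violates~\eqref{eq:adm}, so some $T$ satisfies
$$0\le\delta(T)<1+\sigma_{L_i}(T_i)\le2.$$
In particular $T_i\ne M_i$. If $\delta(T)=0$, take $T^{(i)}:=T$. Otherwise
$\delta(T)=1$ and $\sigma_{L_i}(T_i)=1$, so $T_i$ and $M_i$ are distinct leaves.
Then both $T\sqcap M$ and $T\sqcup M$ have the root in coordinate $i$, and
Lemma~\ref{lem:closed} gives
$$\delta(T\sqcap M)+\delta(T\sqcup M)\le\delta(T)+\delta(M)=1.$$
One of the two therefore has slack zero and serves as $T^{(i)}$.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof shows a little more than Theorem~\ref{thm:main} states. First, for
$k\ge2$, \emph{every} $L\in\LLL^n$ that differs in each coordinate from a given
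minimizer $M$ is part of an optimal dual solution. This is why the non-convexity
of the dual problem causes no difficulty: once $M$ is known, only the linear
packing problem~\eqref{eq:adm} remains.

Second, the choice of $x$ was used only to ensure that no single coordinate in
$I$ can be increased. The coefficients in~\eqref{eq:adm} are non-negative, so a
blocked coordinate stays blocked when others grow. Hence an optimal dual solution
is obtained by starting from zero and raising each coordinate in $I$ once, in any
order, as far as~\eqref{eq:adm} allows.

Since the construction starts from a minimizer, it is not a minimization
algorithm. It does not address the questions of~\cite{HK} on polynomial-time
minimization in the oracle model and on efficiently checkable certificates of
dual feasibility.

\begin{thebibliography}{CGK91}

\bibitem[CGK91]{CunGreen}
W.~H. Cunningham and J.~Green-Kr\'otki.
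$b$-matching degree-sequence polyhedra.
\emph{Combinatorica}, 11:219--230, 1991.

\bibitem[Edm70]{Edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87.
Gordon and Breach, 1970.

\bibitem[FT14]{FT}
S.~Fujishige and S.~Tanigawa.
A min-max theorem for transversal submodular functions and its implications.
\emph{SIAM J. Discrete Math.}, 28(4):1855--1875, 2014.

\bibitem[Fuj97]{FujiMinMax}
S.~Fujishige.
A min-max theorem for bisubmodular polyhedra.
\emph{SIAM J. Discrete Math.}, 10(2):294--308, 1997.

\bibitem[HK13]{HK}
A.~Huber and V.~Kolmogorov.
Towards minimizing $k$-submodular functions.
arXiv:1309.5469, 2013. Short version in \emph{Proc.\ ISCO 2012}, LNCS 7422,
pages 451--462. Statement numbers refer to the arXiv version.

\bibitem[Miz26]{Mizutani}
R.~Mizutani.
A polynomial time algorithm for minimizing submodular functions on modular
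lattices. arXiv:2612.47210, 2026.

\bibitem[Sch03]{Schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\end{thebibliography}
\end{document}
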